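# Repulsive posteriors in spatial cluster analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which clustering mechanisms give a repulsive posterior distribution for the unobserved centres of an independent cluster process in Poisson clutter. When the daughters are scattered independently, the posterior inherits repulsion from the prior for all data if the cluster size is ultra-log-concave. For translation invariant clusters with a continuous scatter density on a bounded set, this condition is also necessary for repulsion at every clutter level. We then treat interacting daughters of bounded number and range, with a continuous density bounded away from zero and infinity. Under a hard core prior and in sufficiently heavy clutter, repulsion follows from a bound on the pair correlation of a single reweighted cluster. Apart from a borderline case, the bound is sharp once Poisson clusters are admitted alongside. Finally, we discuss coupling from the past, and show by example that a published version with an interacting dominating process is biased.

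## 1. Introduction

The centres around which a point pattern is grouped are seldom recorded. Seedlings are mapped without the stumps they sprang from, and fires without the places from which the arsonists operate [12, 13]. In a Bayesian analysis the centres are often given a repulsive prior, so that a single group is not explained by many nearby parents.

Van Lieshout and Baddeley [12] observed that if the clusters are Poisson processes, the posterior is again repulsive: adding a centre never raises the conditional intensity of another. This monotonicity underlies their coupling from the past algorithm. They remark that for other clusters the matter depends on the grain distribution [12, section 4.5], but do not say how. Non-Poisson clusters have recently been fitted by Metropolis–Hastings methods [13]. We are not aware of any result on repulsion for them.

Since two candidate centres compete for the same data, one might expect them always to repel. Suppose, however, that a third parent lies between them, and that it tends to have either many daughters or none. A candidate that takes a daughter from its left makes it more willing to release those on its right, to the benefit of the other candidate. Such influences travel along chains of parents, and their signs must be controlled at all distances.

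Markov properties of the offspring pattern are studied in [1], but the work closest to ours is on negative dependence. For a single exchangeable cluster the role of ultra-log-concavity is known [14, 10]. Kahn and Neiman [7] and Chen and Gu [4] treat allocations with log-concave weights, and determinantal laws belong to the theory of stable polynomials [2, 3, 5]. After a reduction given in section 2, these methods supply the positive results for independent and for determinantal daughters. They do not apply to general clusters. For those we prove a new correlation inequality (Proposition 3): strict negative correlation within independent sparse random sets survives conditioning the sets to be disjoint.

Section 3 treats independent daughters, section 4 interacting ones, and section 5 exact simulation. Table 1 summarises the answers.

| Daughters | Condition | Posterior repulsive for all data? |
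|---|---|---|
| independent | size ultra-log-concave | yes, at every clutter level |
| independent | size not ultra-log-concave | not in light clutter |
| independent | variance of size exceeds mean | at no clutter level |
| determinantal | | yes, at every clutter level |
| Strauss | range below cluster diameter | at no clutter level |
| general | $\rho^*<1$ | yes, with a hard core and heavy clutter |
| general, with Poisson clusters alongside | $\rho^*>1$ | can fail at every clutter level |

Table 1: Summary of results. Regularity assumptions are given in sections 3.2, 4.1 and 4.2, and $\rho^*$ is defined in (4.1).

## 2. Formulation and notation

In this section we state the problem and reduce it to one about the offspring. We write $|S|$ for the size of a finite set, and omit braces around single points.

### 2.1 Independent cluster processes

The parents lie in a compact set $\mathcal X\subset\mathbb R^d$ and have prior density $p_X$ with respect to a unit rate Poisson process. Each parent $\xi$ independently produces a finite cluster of daughters. The part of this cluster inside the compact window $A$ has Janossy density $g_\xi$. Orphans, or clutter, form an independent Poisson process of intensity $\epsilon>0$.

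Only the union $\mathbf y$ of daughters and orphans in $A$ is observed. The posterior density of the parents is proportional to $p_X(\mathbf x)L(\mathbf x;\mathbf y)$, where

$$L(\mathbf x;\mathbf y)=\sum_{\varphi}\epsilon^{|\varphi^{-1}(o)|}\prod_{\xi\in\mathbf x}g_\xi(\varphi^{-1}(\xi)). \tag{2.1}$$

The sum is over all allocations $\varphi:\mathbf y\to\mathbf x\cup o$, the label $o$ marking orphans [12, section 3.3]. It follows from (2.1) that

$$L(\mathbf x\cup\xi;\mathbf y)=\sum_{S\subseteq\mathbf y}g_\xi(S)L(\mathbf x;\mathbf y\setminus S),\qquad \epsilon^{|S|}L(\mathbf x;\mathbf y\setminus S)\le L(\mathbf x;\mathbf y). \tag{2.2}$$

Hence

$$L(\mathbf x\cup\xi;\mathbf y)\le \ell(\xi)L(\mathbf x;\mathbf y),\qquad \ell(\xi)=\sum_{S\subseteq\mathbf y}g_\xi(S)\epsilon^{-|S|}, \tag{2.3}$$

so the posterior is hereditary whenever the prior is.

### 2.2 Problem statement

Call a non-negative function $F$ of finite configurations *repulsive* if

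$$F(\mathbf x\cup\{\xi,\eta\})F(\mathbf x)\le F(\mathbf x\cup\xi)F(\mathbf x\cup\eta)$$

for all distinct $\xi,\eta\notin\mathbf x$. For a hereditary density this says that the conditional intensity decreases as the configuration grows, which is the definition in [12].

Products of repulsive functions are repulsive, and Poisson densities give equality. Thus the posterior is repulsive for every repulsive prior if and only if it is so for a Poisson prior, that is, if and only if

$$L(\mathbf x\cup\{\xi,\eta\};\mathbf y)\,L(\mathbf x;\mathbf y)\le L(\mathbf x\cup\xi;\mathbf y)\,L(\mathbf x\cup\eta;\mathbf y). \tag{2.4}$$

Our question is for which clusters (2.4) holds whatever the data. All violations found below survive small perturbations of the points involved, so they cannot be removed by changing densities on a null set.

### 2.3 From parents to offspring

For fixed $\mathbf x$ and $\mathbf y$, write $W(S)=L(\mathbf x;\mathbf y\setminus S)$.

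**Lemma 1** *(a) If $L(\mathbf x;\cdot)$ is repulsive as a function of the data, then (2.4) holds at $\mathbf x$ for all $\mathbf y$, whatever the cluster distributions of $\xi$ and $\eta$.*

*(b) Let $S,T\subseteq\mathbf y$ be non-empty and disjoint. Suppose that $g_\xi$ vanishes on all non-empty subsets of $\mathbf y$ except $S$, and $g_\eta$ on all except $T$. Then the right side of (2.4) minus the left side equals*

$$g_\xi(S)\,g_\eta(T)\,[\,W(S)W(T)-W(\emptyset)W(S\cup T)\,]. \tag{2.5}$$

**Proof:** Let $S,T$ be disjoint with $W(S\cup T)>0$. By (2.2), $W$ is positive on all subsets of $S\cup T$. Under the hypothesis of (a), the mixed second differences of $\log W$ are non-positive there, and summing them gives $W(S\cup T)W(\emptyset)\le W(S)W(T)$. This is trivially true if $W(S\cup T)=0$. Therefore

$$\sum_{S\cap T=\emptyset}g_\xi(S)g_\eta(T)W(S\cup T)W(\emptyset)\le\sum_{S,T}g_\xi(S)g_\eta(T)W(S)W(T),$$

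which is (2.4) by (2.2). In case (b) each of these sums has four terms, and the three involving an empty set cancel. □

We shall also use the following identity. For $T\subseteq\{u,v\}\subseteq\mathbf y$, let $b(T)$ be the total weight of those allocations of $(\mathbf y\setminus\{u,v\})\cup T$ in which no point of $T$ is an orphan. Then $W(\{u,v\})=b(\emptyset)$, $W(u)=\epsilon b(\emptyset)+b(v)$, and $W(\emptyset)=\epsilon^2b(\emptyset)+\epsilon b(u)+\epsilon b(v)+b(\{u,v\})$. Hence

$$W(u)W(v)-W(\emptyset)W(\{u,v\})=b(u)b(v)-b(\emptyset)b(\{u,v\}). \tag{2.6}$$

## 3. Independently scattered daughters

Suppose that $\xi$ has $n$ daughters with probability $p_\xi(n)$, and that these are placed independently with density $f_\xi$. A non-negative sequence $a$ is *log-concave* if it has no internal zeros and $a(n+1)^2\ge a(n)a(n+2)$. Equivalently, $a(m)a(n+1)\le a(m+1)a(n)$ for $m\le n$, so the property passes to limits.

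We call a distribution $p$ *ultra-log-concave* if $a(n)=n!\,p(n)$ is log-concave. Examples are the Poisson and binomial distributions, a fixed size, the Poisson distribution conditioned to be positive, and the shifted Poisson distribution used in [13].

Let $q$ be the mass of $f_\xi$ outside $A$. Then

$$g_\xi(S)=a_\xi(|S|)\prod_{y\in S}f_\xi(y),\qquad a_\xi(n)=\sum_{k\ge0}(n+k)!\,p_\xi(n+k)\frac{q^k}{k!}. \tag{3.1}$$

Convolution on $\mathbb Z$ preserves log-concavity [8]. Hence $a_\xi$ is log-concave when $p_\xi$ is ultra-log-concave, and edge effects need no separate treatment.

### 3.1 An allocation inequality

For weights that are indicators of intervals, inequality (3.3) below is essentially that of Kahn and Neiman [7, Corollary 5]. We include a proof for general weights. It is the recursive coupling of Chen and Gu [4], read as a stochastic inequality.

**Lemma 2** *If the sequences $a_\xi$, $\xi\in\mathbf x$, in (3.1) are log-concave, then $L(\mathbf x;\cdot)$ is repulsive.*

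**Proof:** Index the parents by $i$ and the data by $j$, and put $t_{ij}=f_i(y_j)$ and $t_{oj}=\epsilon$. By continuity we may assume that all $a_i$ are strictly positive.

A *system* $M$ consists of a finite set of data points, weights $t_{ij}\ge0$, and positive log-concave sequences $a_i$. It gives an allocation $\varphi$ the weight $\prod_jt_{\varphi(j)j}\prod_ia_i(N_i)$, where $N_i=|\varphi^{-1}(i)|$. Let $Z(M)$ be the total weight and $\mathbb E_M$ the expectation under the normalised weights. Let $M^i$ be the system with $a_i$ replaced by $a_i(\cdot+1)$, and let $e_i$ be the $i$th unit vector. Set $M^o=M$ and $e_o=0$.

We claim that for every increasing function $F$ of $N=(N_i)$,

$$\mathbb E_{M^i}F(N+e_i)\ge\mathbb E_MF(N). \tag{3.2}$$

The proof is by induction on the number of parent–point pairs with $t_{ij}>0$. If $t_{ij}=0$ for all $j$, the two laws coincide and (3.2) is clear.

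Otherwise, note that the law of $M^i$ is that of $M$ reweighted by the decreasing function $r_i(N_i)=a_i(N_i+1)/a_i(N_i)$. Thus $\mathbb E_{M^i}N_i\le\mathbb E_MN_i$. Hence there is a $j$ with $t_{ij}>0$ for which the probability $\theta'$ of $\varphi(j)=i$ under $M^i$ is at most its probability $\theta$ under $M$.

Let $M_0$ be $M$ with $t_{ij}$ set to zero, and let $M_1$ be $M^i$ with the point $j$ deleted. Conditioning on whether $\varphi(j)=i$ gives

$$\mathbb E_MF(N)=(1-\theta)\alpha_0+\theta\alpha_1,\qquad \mathbb E_{M^i}F(N+e_i)=(1-\theta')\alpha_0'+\theta'\alpha_1',$$

where

$$\alpha_0=\mathbb E_{M_0}F(N),\quad \alpha_1=\mathbb E_{M_1}F(N+e_i),\quad \alpha_0'=\mathbb E_{M_0^i}F(N+e_i),\quad \alpha_1'=\mathbb E_{M_1^i}F(N+2e_i).$$

By induction, $\alpha_0'\ge\alpha_0$ and $\alpha_1'\ge\alpha_1$. Conditioning on $\varphi(j)=k$ shows that $\alpha_0'$ is an average of the numbers $\mathbb E_{M_1^k}F(N+e_k+e_i)$, so induction also gives $\alpha_0'\ge\alpha_1$. Writing $1-\theta'=(1-\theta)+(\theta-\theta')$, we obtain (3.2).

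Now $Z(M^k)/Z(M)=\mathbb E_Mr_k(N_k)$ and $Z((M^i)^k)/Z(M^i)=\mathbb E_{M^i}r_k((N+e_i)_k)$. Taking $F(N)=-r_k(N_k)$ in (3.2) yields

$$Z((M^i)^k)\,Z(M)\le Z(M^i)\,Z(M^k). \tag{3.3}$$

This holds with equality if $i$ or $k$ is $o$. For new data points $u,v$, multiply (3.3) by $t_{iu}t_{kv}$ and sum over $i$ and $k$, including $o$. The result is $L(\mathbf x;\mathbf y\cup\{u,v\})L(\mathbf x;\mathbf y)\le L(\mathbf x;\mathbf y\cup u)L(\mathbf x;\mathbf y\cup v)$. □

### 3.2 The characterisation

Call the model *homogeneous* if $p_\xi=p$ and $f_\xi=f(\cdot-\xi)$, where $f$ is continuous and positive on a bounded open set $B$ and vanishes elsewhere. To leave room for three clusters, we then assume that $\mathcal X\supseteq B-B$ and $A\supseteq B+B-B$. Write $G(s)=\sum_np(n)s^n$.

**Theorem 1** *Let the daughters be scattered independently.*

*(a) If every $p_\xi$ is ultra-log-concave, then (2.4) holds for all data, all $\epsilon>0$, all windows and all scatter densities.*

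*(b) If the model is homogeneous and $p$ is not ultra-log-concave, then for every sufficiently small $\epsilon>0$ there are data for which (2.4) fails.*

*(c) If the model is homogeneous and (2.4) holds for all data at some $\epsilon>0$, then $G$ is finite and $\log G$ is concave on $(0,\infty)$. In particular, the variance of the cluster size does not exceed its mean.*

**Proof:** Part (a) follows from Lemmas 1 and 2.

For the rest we may assume $p(0)<1$. Let $k_0$ be the least positive integer with $p(k_0)>0$. Fix $z\in B$, and with $a(k)=k!\,p(k)$ put

$$c(n)=\sum_{k=0}^n\binom nk a(k)f(z)^k\epsilon^{n-k}. \tag{3.4}$$

We show that $c$ is log-concave if (2.4) holds for all data at clutter level $\epsilon$.

Take $\mathbf x=\{0\}$. Place $n+2$ data points near $z$ with distinct first coordinates, and call the leftmost $u$ and the rightmost $v$. Let $\xi=u-w$, where $w\in B$ has first coordinate so close to the supremum over $B$ that $\xi+B$ lies strictly to the left of the other $n+1$ points. The first coordinate of $\xi$ is then negative, so $\xi+B$ has a part lying strictly to the left of all of $B$. Put $k_0-1$ further data points in that part, and let $S$ consist of these and $u$. Define $\eta$ and $T$ in the same way on the right.

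Lemma 1(b) applies, with $g_\xi(S)g_\eta(T)>0$. The further points lie outside $B$, and contribute only powers of $\epsilon$ to $W$. As the first $n+2$ points tend to $z$, the bracket in (2.5) tends to

$$\epsilon^{2(k_0-1)}\,[\,c(n+1)^2-c(n)c(n+2)\,].$$

This limit must be non-negative. Since $c(n+1)\ge\epsilon c(n)$, there are no internal zeros, and $c$ is log-concave.

If this holds along a sequence $\epsilon\to0$, then the limit $a(n)f(z)^n$ is log-concave. This proves (b).

For (c), a log-concave sequence grows at most geometrically, so

$$\Phi(s)=\sum_nc(n)\frac{s^n}{n!}=e^{\epsilon s}G(f(z)s)$$

is finite for all $s>0$. If $c$ is positive, $\Phi'(s)/\Phi(s)$ is the mean of the decreasing function $c(n+1)/c(n)$ under probabilities proportional to $c(n)s^n/n!$. These increase stochastically with $s$, so $\log\Phi$ is concave. Leading zeros of $c$ are handled by approximation. Hence $\log G$ is concave, and $G''(1)\le G'(1)^2$ is the assertion about the variance. □

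Thus negative binomial clusters, like all overdispersed ones, produce attraction between centres at every clutter level.

Ultra-log-concavity is also necessary for isotropic Gaussian scatter in dimension $d\ge2$, if (2.4) is required for all $\epsilon$, $\mathcal X$ and $A$. Take orthonormal vectors $e,e'$. Put $\xi,\eta$ at $\mp2se$ and $u,v$ at $\mp se$. Put $n$ points near $se'$ and $k_0-1$ points near each of $\mp3se$, all at distance exactly $s$ from the nearest of $0,\xi,\eta$. Every parent–point distance is then either $s$ or at least $2s$. With $\epsilon=\epsilon'f(se)$, letting $A\uparrow\mathbb R^d$ and then $s\to\infty$ reproduces the above computation with $f(z)=1$ and clutter $\epsilon'$.

### 3.3 The range of interaction

For Poisson clusters in a ball of radius $R_h$, equality holds in (2.4) when $\|\xi-\eta\|>2R_h$, so a Markov prior gives a Markov posterior [12, section 4.2]. Unlike repulsion, this property does not extend to other size distributions.

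**Proposition 1** *Consider a homogeneous model with $B$ a ball centred at the origin, a Poisson prior and any $\epsilon>0$. If $p$ is not Poisson, then for every $r$, and $\mathcal X$ and $A$ large enough, there are data for which the posterior is not Markov at range $r$.*

**Proof:** Take $z=0$ in (3.4). If $c(n+1)^2=c(n)c(n+2)$ for all $n$, then $c$ is geometric, $\Phi$ is an exponential and $p$ is Poisson. Choose an $n$ for which equality fails. Then $b_1^2\ne b_0b_2$, where $b_l=\sum_k\binom nk a(k+l)f(0)^k\epsilon^{n-k}$, because

$$c(n+1)^2-c(n)c(n+2)=f(0)^2(b_1^2-b_0b_2).$$

Let $R_h$ be the radius of $B$. Place $\xi,x_1,\dots,x_m,\eta$ on a line at spacing $3R_h/2$, with a data point, called a link, midway between each two neighbours. Add $n$ points very near each $x_l$, in the same relative positions, and $k_0-1$ points near each of $\xi$ and $\eta$.

Let $P$ be the $2\times2$ matrix giving the weight of $x_l$ and its $n$ points, according to whether $x_l$ takes its left link and its right link. If the $n$ points are close enough to $x_l$, then $\det P\neq0$, since $b_1^2\ne b_0b_2$. The weight of a link, according to whether it is taken from the left and from the right, is $E=\begin{pmatrix}\epsilon&1\\1&0\end{pmatrix}$.

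Lemma 1(b) applies with $\mathbf x=\{x_1,\dots,x_m\}$. Up to sign and a power of $\epsilon$, the bracket in (2.5) is $\det(E(PE)^m)\ne0$. So the two sides of (2.4) differ, although $\xi$ and $\eta$ are arbitrarily far apart. □

## 4. Interacting daughters

We now allow siblings to interact. Section 4.1 shows that inhibition within clusters need not give a repulsive posterior. Section 4.2 states a general criterion, which is proved in sections 4.3–4.4.

### 4.1 Example: determinantal and Strauss clusters

**Proposition 2** *(a) If $g_\xi(S)=c_\xi\det[J_\xi(y,y')]_{y,y'\in S}$ with $c_\xi>0$ and $J_\xi$ Hermitian positive semi-definite, then (2.4) holds for all data and all $\epsilon>0$.*

*(b) Let each cluster be a Strauss process on a ball $B$ of radius $R_h$ about its parent, with interaction parameter $0\le\gamma<1$ and range $0<r<2R_h$. Let $\mathcal X$ and $A$ be as in section 3.2. Then for every $\epsilon>0$ there are data for which (2.4) fails.*

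**Proof:** (a) A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. The polynomial $\sum_Sg_\xi(S)\prod_{y\in S}w_y=c_\xi\det(I+\operatorname{diag}(w)J_\xi)$ is stable [2]. Stability is preserved by products, by differentiation, and by discarding all monomials in which some variable has degree above one [5, section 4].

Multiplying these polynomials over $\xi\in\mathbf x$, and by $\prod_y(1+\epsilon w_y)$, we find that $\sum_{S\subseteq\mathbf y}L(\mathbf x;S)\prod_{y\in S}w_y$ is stable. A real multi-affine stable polynomial $Q$ satisfies $Q\,\partial_u\partial_vQ\le\partial_uQ\,\partial_vQ$ at all real arguments [3, Theorem 5.6]. Applying this at the origin to the derivatives of our polynomial shows that $L(\mathbf x;\cdot)$ is repulsive. Now use Lemma 1(a).

(b) The Janossy density is $\alpha\beta^{|S|}\gamma^{s(S)}$, where $s(S)$ counts pairs within distance $r$. Take $\mathbf x=\{0\}$ and three points $u,w,v\in B$ on the first axis, with $w$ the midpoint and $r<\|u-v\|<2r$. Place $\xi$ and $\eta$ as in the proof of Theorem 1, with $k_0=1$. By (2.6), the bracket in (2.5) is

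$$\alpha^2\beta^2[(\epsilon+\beta\gamma)^2-(\epsilon+\beta)(\epsilon+\beta\gamma^2)]=-\alpha^2\beta^3\epsilon(1-\gamma)^2<0.\qquad□$$

### 4.2 A general criterion

Consider a cluster of at most $K\ge1$ points in a bounded open set $B$. Assume that its Janossy density $g$ is continuous and bounded away from zero and infinity on $B^n$, for $0\le n\le K$. Set $g=0$ on larger configurations. For a finite measure $\nu$ on $B$, define

$$\Gamma(T;\nu)=\sum_{n\ge0}\frac1{n!}\int_{B^n}g(T,w_1,\dots,w_n)\,\nu(dw_1)\cdots\nu(dw_n),$$

and

$$\rho^*=\sup_{\nu}\ \sup_{u,v\in B}\ \frac{\Gamma(\emptyset;\nu)\,\Gamma(u,v;\nu)}{\Gamma(u;\nu)\,\Gamma(v;\nu)}. \tag{4.1}$$

The ratio is the pair correlation function of one cluster after Lebesgue measure has been replaced by $\nu$. Thus $\rho^*\le1$ is the point process form of the Rayleigh property [14, 15].

By a *$g$-model* we mean a family of cluster distributions in which each location $\xi$ is assigned either the translate of $g$ to $\xi$, or a Poisson cluster with a bounded intensity function of bounded support. The model in which all clusters are translates of $g$ is a special case.

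**Theorem 2** *Let $g$ be as above and let $R>0$.*

*(a) If $\rho^*<1$, there is an $\epsilon_0$, depending only on $g$ and $R$, with the following property. For every $\epsilon\ge\epsilon_0$, every $g$-model and every repulsive prior with hard core distance $R$, the posterior is repulsive for all windows and all data.*

*(b) If $\rho^*>1$, then for every $\epsilon>0$ there are a $g$-model and data for which the posterior under the hard core process prior with distance $R$ is not repulsive.*

The threshold $\epsilon_0$ does not depend on the number of parents, nor on the number or density of the data points. The theorem leaves the case $\rho^*=1$ undecided.

Heavy clutter cannot be dispensed with in (a). For daughters scattered uniformly in a ball, the ratio in (4.1) is $GG''/G'^2$, evaluated at $\int f\,d\nu$. If $G(s)=(1+3s+s^2+s^3)/6$, then

$$36(G'^2-GG'')=7+2s^2+4s^3+3s^4,$$

so $\rho^*<1$. But $n!\,p(n)$ is proportional to $(1,3,2,6)$, which is not log-concave. The configuration in the proof of Theorem 1, with $z=0$, respects any hard core $R<R_h$. Under such a prior, this model has a repulsive posterior in heavy clutter but not in light clutter.

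The condition $\rho^*<1$ tolerates weak interactions of any sign and order. A binomial cluster with $K$ trials has $\rho^*=1-1/K$, and multiplying its density by $e^{\psi}$ multiplies $\rho^*$ by at most $e^{4\sup|\psi|}$.

### 4.3 Conditioning random sets to be disjoint

The main step in the proof of Theorem 2 is the following inequality.

**Proposition 3** *Given $K,\Delta,C_0\ge1$ and $\delta>0$, there is a $\tau>0$ for which the following holds. Let $I$ and $J$ be finite sets. Let $S_i$, $i\in I$, be independent random subsets of given sets $J_i\subseteq J$, with $|S_i|\le K$, where each $J_i$ meets at most $\Delta$ of the others. Suppose that $p_{ij}=\mathbb P(j\in S_i)\in(0,\tau]$ for $j\in J_i$, and that*

$$\mathbb P(T\subseteq S_i)\le C_0\prod_{j\in T}p_{ij},\qquad \mathbb P(j,j'\in S_i)\le(1-\delta)\,p_{ij}\,p_{ij'} \tag{4.2}$$

*for all $T\subseteq J_i$ and distinct $j,j'\in J_i$. Suppose that the event $\mathcal D$ that the $S_i$ are pairwise disjoint has positive probability. Then for distinct $u,v\in J$, the events $\{u\in\bigcup_iS_i\}$ and $\{v\in\bigcup_iS_i\}$ are non-positively correlated given $\mathcal D$.*

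The covariance can be exponentially small in the distance between $u$ and $v$, so an expansion to fixed order in $\tau$ cannot decide its sign. Instead we write it exactly as a sum over paths, and show that every path contributes negatively. Two classical devices are used: duplicated variables, as in [11], and Dobrushin's induction for polymer partition functions [6].

**Proof:** Call distinct $i,k\in I$ *neighbours* if $J_i$ meets $J_k$. The members of $I_j=\{i:j\in J_i\}$ are pairwise neighbours, so $|I_j|\le\Delta+1$. Below, $C$ denotes constants depending only on $K,\Delta,C_0$ and $\delta$.

*Duplication.* Let $(S_i')$ be an independent copy of $(S_i)$. Put

$$X_{ij}=1\{j\in S_i\},\quad X'_{ij}=1\{j\in S_i'\},\quad \sigma_{ij}=X_{ij}-X'_{ij},\quad U_i=S_i\cup S_i'.$$

Let $\chi_j$ be the indicator that $\sum_iX_{ij}\le1$ and $\sum_iX'_{ij}\le1$, multiplied by $\sum_i\sigma_{ij}$ if $j\in\{u,v\}$. Then $\mathbb E\prod_j\chi_j$ is $2\,\mathbb P(\mathcal D)^2$ times the covariance in question.

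The functions $1$, $X_{ij}+X'_{ij}$, $X_{ij}X'_{ij}$ and $\sigma_{ij}$ form a basis for the functions of $(X_{ij},X'_{ij})$. Expand $\chi_j$ in *monomials*, which are products over $i\in I_j$ of one basis function each. The coefficients are bounded by $C$. A monomial *involves* $i$ if its $i$th factor is not $1$, and it then vanishes unless $j\in U_i$.

Exchanging the two copies, and setting the variables of all but one or two indices to zero, gives the following facts.

- For $j\ne u,v$, every monomial has an even number of factors $\sigma$. The constant term is $1$, and no monomial involves exactly one index. The coefficient of $\sigma_{ij}\sigma_{kj}$ is $-1/2$, as one sees by expanding $(1-X_{ij}X_{kj})(1-X'_{ij}X'_{kj})$.
- For $j=u,v$, every monomial has an odd number of factors $\sigma$. Those involving exactly one index are the $\sigma_{ij}$, with coefficient $1$.

*Paths.* A *term* of $\prod_j\chi_j$ is a choice of one monomial, with its coefficient, for each $j$. Its *graph* has vertex set $I\cup J$ and an edge $ij$ for each factor $\sigma_{ij}$. Exchanging $S_i$ with $S_i'$ for a single $i$ shows that a term has expectation zero unless every $i\in I$ has even degree. In that case $u$ and $v$ are the only vertices of odd degree, so they are joined by a path.

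Give the possible edges positive lengths such that distinct sets of edges have distinct total lengths. For a self-avoiding path $\omega$ from $u$ to $v$, say that a term *belongs to* $\omega$ if $\omega$ is the shortest such path in its graph. Let $w(\omega)$ be the sum of the expectations of all terms belonging to $\omega$, with no condition on degrees. Then

$$\mathbb E\prod_j\chi_j=\sum_\omega w(\omega),$$

and it suffices to prove $w(\omega)<0$.

Fix $\omega=(j_0,i_1,j_1,\dots,i_m,j_m)$ with $j_0=u$ and $j_m=v$. Put $T_{i_l}=\{j_{l-1},j_l\}$, and $T_i=\emptyset$ for $i$ off the path. Let $\kappa_i=\mathbb E\prod_{j\in T_i}\sigma_{ij}$. If $T_i=\{j,j'\}$, then by (4.2)

$$\kappa_i=2\operatorname{Cov}(X_{ij},X_{ij'})\le-2\delta\,p_{ij}p_{ij'}. \tag{4.3}$$

The *principal term* is the one whose monomial at each $j$ is $\prod_{i:\,j\in T_i}\sigma_{ij}$. Its expectation is

$$w_0=(-1/2)^{m-1}\prod_{l=1}^m\kappa_{i_l}<0 .$$

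*Factorisation.* In any term belonging to $\omega$, call a monomial a *defect* if it differs from that of the principal term. By the two facts above, a defect at $j$ involves at least two indices, and one of them has $j\notin T_i$. Give the defect the *support* $I_j$, and divide the defects of a term into connected components according to overlap of supports.

The expectation of a term divided by $w_0$ is a product over its components. Indeed, the pairs $(S_i,S_i')$ are independent, and each is affected by at most one component.

The condition of belonging to $\omega$ also factorises. In a graph containing $\omega$, this path is the shortest from $u$ to $v$ unless there is a shortcut. By a shortcut we mean a path that uses no edge of $\omega$, joins two vertices of $\omega$, and is shorter than the stretch of $\omega$ between them. Every edge of a shortcut comes from a defect, and consecutive edges come from the same defect or from defects with overlapping supports. Hence a shortcut lies within one component.

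For $V\subseteq I$, consider the terms belonging to $\omega$ whose defects form a single component, with $V$ as the union of their supports. Let $\zeta(V)$ be the sum of their expectations divided by $w_0$. We have shown that

$$w(\omega)=w_0\,\Xi(I),\qquad \Xi(\Lambda)=\sum_{\{V_1,\dots,V_n\}}\zeta(V_1)\cdots\zeta(V_n), \tag{4.4}$$

where the sum is over families of disjoint non-empty subsets of $\Lambda$, the empty family contributing $1$. Note that $\zeta(V)=0$ unless $V$ is connected under the neighbour relation.

*The size of $\zeta(V)$.* Cancelling the factors outside $V$, we can write

$$\zeta(V)=\mathbb E H_V\Big/\prod_{i\in V}\kappa_i,$$

where $H_V$ is a sum over sets of defects and depends only on $(S_i,S_i')_{i\in V}$. A non-vanishing defect is located at one of the at most $2K|V|$ points of $\bigcup_{i\in V}U_i$. Hence $|H_V|\le C^{|V|}$.

Because of the factors $\sigma_{ij}$ along $\omega$, the variable $H_V$ vanishes outside the event $\mathcal E=\{T_i\subseteq U_i\text{ for all }i\in V\}$. By (4.2), $\mathbb P(T\subseteq U_i)\le2^{|T|}C_0^2\prod_{j\in T}p_{ij}$. Placing one point in each copy gives $\mathbb P(T_i\subseteq U_i)\ge\prod_{j\in T_i}p_{ij}$. Together with (4.3), these bounds yield

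$$\mathbb P(\mathcal E)\le C^{|V|}\prod_{i\in V}|\kappa_i|,\qquad \mathbb P(j\in U_i\mid\mathcal E)\le C\tau\quad(i\in V,\ j\notin T_i). \tag{4.5}$$

Say that neighbours $i,k\in V$ *collide* if $U_i\cap U_k$ contains a point outside $T_i\cap T_k$. Given $\mathcal E$, the sets $U_i$ are still independent and have at most $2K$ points. By (4.5), a given pair therefore collides with conditional probability at most $C\tau$, and disjoint pairs do so independently.

A non-vanishing defect at $j$ forces a collision within $I_j$. So if $H_V\ne0$, then $V$ is a union of sets $I_j$, each containing a colliding pair. Take a maximal collection of disjoint colliding pairs in $V$. Each of these sets $I_j$ meets a pair of the collection, so every index in $V$ is equal to, or a neighbour of, a member of such a pair. The collection thus has at least $|V|/(2\Delta+2)$ pairs.

There are at most $2^{\Delta|V|}$ possible collections. For small $\tau$ we conclude that

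$$|\zeta(V)|\le\big(C\tau^{1/(2\Delta+2)}\big)^{|V|}, \tag{4.6}$$

uniformly in $\omega$.

*Positivity.* At most $\Delta^{2n}$ connected sets of size $n$ contain a given index. By (4.6) we can choose $\tau$ so that $\sum_{V\ni i}|\zeta(V)|\,2^{|V|-1}\le1/2$ for all $i$.

We prove by induction on $|\Lambda|$ that $\Xi(\Lambda)\ge\Xi(\Lambda\setminus i)/2>0$ for $i\in\Lambda$, starting from $\Xi(\emptyset)=1$. For $i\in V\subseteq\Lambda$, the induction hypothesis gives $0<\Xi(\Lambda\setminus V)\le2^{|V|-1}\Xi(\Lambda\setminus i)$. Hence

$$\Xi(\Lambda)=\Xi(\Lambda\setminus i)+\sum_{i\in V\subseteq\Lambda}\zeta(V)\,\Xi(\Lambda\setminus V)\ge\tfrac12\,\Xi(\Lambda\setminus i).$$

Thus $\Xi(I)>0$, and $w(\omega)<0$ by (4.4). □

### 4.4 Proof of the criterion

We first compare sums over data points with the integrals in (4.1). Let $\nu_0$ be a finite diffuse measure on $B$. Let $\mathbf w\subset B$ be a finite set whose points have weights $0<t_y\le t$. Put $\nu=\nu_0+\sum_{y\in\mathbf w}t_y\delta_y$ and

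$$m(T)=\sum_{S\subseteq\mathbf w\setminus T}\Gamma(T\cup S;\nu_0)\prod_{y\in S}t_y .$$

This is the expression defining $\Gamma(T;\nu)$, except that tuples with a repeated coordinate or a coordinate in $T$ are omitted. For $|T|\le K$, the omitted $n$-tuples have mass at most $(n^2+nK)\,t\,\nu(B)^{n-1}$. The bounds on $g$ therefore give

$$\Gamma(T;\nu)\asymp(1+\nu(B))^{K-|T|},\qquad m(T)=\Gamma(T;\nu)\,(1+O(t)), \tag{4.7}$$

with constants depending only on $g$. For $|T|>K$ both $m(T)$ and $\Gamma(T;\nu)$ vanish.

**Proof of Theorem 2:** (a) Fix $\mathbf x$ satisfying the hard core condition. By Lemma 1(a) it suffices to show that $L(\mathbf x;\cdot)$ is repulsive.

Merge the Poisson clusters of $\mathbf x$ with the clutter. This multiplies $L$ by a constant not depending on the data, and replaces $\epsilon$ at the point $y$ by some $\epsilon_y\ge\epsilon$. Put $t_y=1/\epsilon_y$ and $t=1/\epsilon$.

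For each remaining parent $x_i$, let $J_i=\mathbf y\cap(x_i+B)$. Choose the sets $S_i\subseteq J_i$ independently, with probabilities proportional to $g_{x_i}(S)\prod_{y\in S}t_y$. All of them may be empty, so $\mathbb P(\mathcal D)>0$. By (2.1),

$$\frac{L(\mathbf x;\mathbf y\setminus T)}{L(\mathbf x;\mathbf y)}\prod_{y\in T}\epsilon_y=\mathbb P\Big(T\cap\bigcup_iS_i=\emptyset\ \Big|\ \mathcal D\Big).$$

The required inequality is therefore the conclusion of Proposition 3, and we check its hypotheses.

The hard core bounds $\Delta$ in terms of $R$ and $B$. Translate $x_i$ to the origin, and take $\mathbf w=J_i$ and $\nu_0$ to be Lebesgue measure on the part of $B$ outside the window. Then $g_{x_i}(S)=\Gamma(S;\nu_0)$, so

$$\mathbb P(T\subseteq S_i)=\frac{m(T)}{m(\emptyset)}\prod_{y\in T}t_y .$$

For small $t$, (4.7) gives $p_{iy}\asymp t_y/(1+\nu(B))$, and the first inequality in (4.2) with $C_0$ depending only on $g$. It also gives

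$$\mathbb P(y,y'\in S_i)\le\rho^*(1+O(t))\,p_{iy}\,p_{iy'}.$$

Take $\delta=(1-\rho^*)/2$. For all sufficiently small $t$, the second inequality in (4.2) holds and $p_{iy}\le\tau$.

(b) By continuity, the ratio in (4.1) exceeds $1$ for some $\nu$ and some $u\ne v$. Approximate $\nu$ weakly by measures $t\sum_{y\in\mathbf w}\delta_y$ with $t\to0$ and $u,v\notin\mathbf w$. Since $g$ is bounded and continuous, (4.7) with $\nu_0=0$ shows that

$$m(\emptyset)\,m(\{u,v\})>m(u)\,m(v)$$

for some such $\mathbf w$ and some $t<1/\epsilon$.

Take $A\supseteq B$ and $\mathbf y=\mathbf w\cup\{u,v\}$. Let $\mathbf x$ consist of a parent at the origin with cluster density $g$, and a Poisson parent with intensity $1/t-\epsilon$ on $B$. The latter raises the clutter on $B$ to $1/t$. Let $\xi$ and $\eta$ be Poisson parents whose intensities are positive only on small neighbourhoods of $u$ and $v$ respectively, containing no other data points. The four parents may be placed more than $R$ apart.

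By Lemma 1(b) and (2.6), the right side of (2.4) minus the left side is a positive multiple of $m(u)m(v)-m(\emptyset)m(\{u,v\})$, which is negative. □

## 5. Coupling from the past

### 5.1 Poisson dominating processes

Let the prior be hereditary and repulsive, with conditional intensity at most $\lambda$, and suppose that $\ell$ in (2.3) is bounded. The posterior conditional intensity is then at most $\lambda\ell(\xi)$. Hence the algorithm of Kendall and Møller [9] applies, with a dominating process that has birth rate $\lambda\ell(\xi)$ and unit death rate.

At each birth, that algorithm needs bounds on the conditional intensity over all configurations between a lower and an upper process. Repulsion means that the extremes are attained at these two processes, so two evaluations suffice. By Theorem 1(a), Proposition 2(a) and Theorem 2(a), this simplification extends well beyond Cox cluster processes. We make no claim about running time, as each evaluation still involves the sum (2.1).

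### 5.2 Example: an interacting dominating process

Algorithm 1 of [12] goes further, and allows the death rate $\underline d$ of the dominating process $D$ to depend on the configuration. Theorem 1 of [12] asserts that the output is still exact. Its proof gives the sandwiched process the death rate $\underline d$ evaluated at its own state, whereas its points die at the rate evaluated at the state of $D$.

This makes no difference when $\underline d$ depends only on the dying point, as it does for the generic bounds in [12, section 4.5]. For the Cox–Matérn bounds in [12, section 4.6], however, the assertion is false, as we now show.

Take one data point $y$, Poisson clusters of intensity $\mu$ on balls of radius $R_h$, and a hard core prior with distance $R$ and activity $\beta$. Let $\mathcal X$ be a ball of diameter less than $R$ lying within distance $R_h$ of $y$, and let $A$ contain all possible clusters. Write $H$ for the mean cluster size. Choose $\beta$ so that $\beta\operatorname{vol}(\mathcal X)e^{-H}=1/2$, and put $c=(1+\mu/\epsilon)/2$. There is at most one parent, and the posterior probability of none is $1/(1+c)$.

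Measure time in units of $e^{-H}$. By equations (4.15)–(4.16) of [12], points of $D$ are born at total rate $c$. A point dies at rate $1$ when it is alone, and at rate $c$ otherwise. In equilibrium, $|D|=0$ has weight $1$ and $|D|=n\ge1$ has weight $c/n!$, so

$$\mathbb P(|D|\ge2)=\frac{c(e-2)}{1+c(e-1)} .$$

The sandwiched process $X$ accepts a birth exactly when it is empty, and loses its point when $D$ does. Since $D$ is empty at arbitrarily early times, these rules define a stationary pair $(X,D)$, and the algorithm returns $X(0)$.

Let $\theta=\mathbb P(X(0)=\emptyset)$. Equating the rates at which $X$ leaves and enters the empty state gives

$$c\,\theta\ \ge\ c\,\mathbb P(X\ne\emptyset,\ |D|\ge2)\ \ge\ c\,\big(\mathbb P(|D|\ge2)-\theta\big).$$

Hence $\theta\ge\mathbb P(|D|\ge2)/2$. As $\epsilon\to0$, this bound tends to $(e-2)/(2e-2)>1/5$. For small $\epsilon$ the algorithm therefore returns the empty pattern more than one time in five, although the posterior probability of that pattern tends to zero.
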